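# Paying for Hidden Information by Betting on Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learner with access to hidden information gains against malicious noise. An on-line learner sees a sequence with at most $\eta$ corrupted labels. It may ask questions about the target concept, which are answered correctly, and it pays one unit for each question and each mistake. Without questions, the optimal expected cost for a class of Littlestone dimension $d\le\eta$ is known to be $\eta+\Theta(\sqrt{d\eta})$. We show that boolean queries reduce this to $\eta+O(d^{2/3}\eta^{1/3})$ for every class, and that this general bound is optimal. Randomization is essential: on every infinite class, deterministic learners with queries pay $\eta+\Omega(\sqrt\eta)$. If only membership queries are allowed, the worst-case second term is larger by a factor $\Theta(\log^{1/3}(e\eta/d))$. Finally, we show that for each learnable class the second term with boolean queries is $O(1)$, $\Theta(\log\eta)$ or $\Theta(\eta^{1/3})$, and we characterize the three cases.

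## 1 Introduction

Auer and Long [2] showed that a learner can do without hidden information, such as the answers to boolean queries, at the loss of a constant factor. One of their applications is to noise. They let the learner ask whether each counterexample was corrupted, and then simulate the answers. With randomization, their method gives $\eta+o(\eta)$ expected mistakes when $\eta$ labels are corrupted.

Even a learner who knows the target pays $\eta$ in this setting. The difficulty of learning therefore lies in the *excess* over $\eta$, and a constant-factor simulation says nothing about it. Can hidden information, bought at the usual price, reduce the excess?

There is reason to expect that it cannot. Randomization alone leaves an excess of order $\sqrt\eta$, and on infinite classes queries alone leave at least as much. We show that the two together give $\eta^{1/3}$. Our learner uses its randomization to place small bets against its own hypothesis. Whenever the data make that hypothesis look wrong, whether because it is wrong or because of the noise, the bets have already won enough to pay for a query.

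Section 2 defines the model and proves the main upper bound. Section 3 shows that the bound is optimal and that it needs randomization. Section 4 gives matching bounds for membership queries. Section 5 determines the growth rate of the excess for every individual class. We count only mistakes and queries, not computation, and we have not optimized constants.

## 2 Randomized learning with noise and boolean queries

We add queries to the model of Maass [12], in the noisy form used in [2, Section 4]. The learner knows a class $F\subseteq\{0,1\}^X$ and an integer $\eta$. The environment fixes a target $f\in F$ and a finite sequence $(x_1,y_1),(x_2,y_2),\dots$, whose length the learner does not know. An example is *noisy* if $y_t\ne f(x_t)$, and at most $\eta$ examples are noisy.

In trial $t$ the learner receives $x_t$, may ask queries, makes a prediction $\hat y_t$, and receives $y_t$. A *boolean query* asks whether $f\in Q$ for a set $Q\subseteq F$. A *membership query* asks for one value $f(x)$. Both are answered correctly. The learner's *cost* is its number of queries plus its number of *mistakes*, which are the trials with $\hat y_t\ne y_t$.

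We write $\eta+\mathrm{exc}_B(F,\eta)$ for the optimal worst-case expected cost of a randomized learner with boolean queries. We define $\mathrm{exc}_M(F,\eta)$ in the same way for membership queries. The Littlestone dimension $\dim F$ is the optimal deterministic mistake bound without noise or queries, called $\mathrm{opt_E}(F)$ in [2].

**Theorem 2.1** *If $\dim F=d$ and $\eta\ge d\ge1$, then*
$$\mathrm{exc}_B(F,\eta)\le 340\,d^{2/3}\eta^{1/3}.$$

The querying learner in [2, Section 3] has cost $2(\eta+d)$. The randomized learner in [2, Section 4] asks no queries and has excess $O(\sqrt{d\eta}\,\log(\eta/d))$ for $\eta\ge2d$. Filmus, Hanneke, Mehalel and Moran [9], building on Alon et al. [1], proved that the optimal excess without queries is $\Theta(\sqrt{d\eta}+d)$ for every class. To our knowledge, no better general bound was known with queries.

Queries about the *next outcome* have been studied by Bhaskara et al. [3] and Russo et al. [13]. In [13], $k$ such queries give optimal regret $\Theta(\min\{\sqrt T,T/k\})$ over $T$ trials, so regret plus queries remains of order $\sqrt T$. Our queries concern the concept with which the learner is compared. Taking $\eta=T\ge d$ in Theorem 2.1 and applying Lemma 3.1 below bounds regret plus queries by $O(d^{2/3}T^{1/3})$.

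Theorem 2.1 is optimal up to its constant for every $d\geq 2$. Let $K$ be the algebraic closure of $\mathbb F_2$. A *line* is a set $\{(z,az+b):z\in K\}$. Let $\mathrm{LINES}_k$ be the class on $k$ disjoint copies of $K^2$ whose concepts consist of one line in each copy. Two positive examples determine a line, so $\dim\mathrm{LINES}_k\le2k$.

**Theorem 2.2** *If $\eta\ge k\ge1$, then $\mathrm{exc}_B(\mathrm{LINES}_k,\eta)\ge k^{2/3}\eta^{1/3}/96$.*

We prove this in Section 3. Our algorithms never use $x_t$ to choose the queries of trial $t$, so they also fit the protocol of [2], where a hypothesis is announced before $x_t$ arrives.

We use the following result of Littlestone [11], with $\dim\emptyset=-1$. Every nonempty class $V$ of finite dimension has a hypothesis $h_V$ such that
$$\dim\{f'\in V:f'(x)\ne h_V(x)\}<\dim V\quad\text{for all }x.\tag{1}$$
A *copy* of Littlestone's algorithm in *state* $V$ predicts with $h_V$. *Passing* $x$ to it as a counterexample changes its state to the set in (1). We put $h_\emptyset=0$.

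The proof splits weighted copies as in [2]. Its multiplicative bets come from the Prod algorithm [5], and the idea of keeping the regret against one distinguished predictor constant comes from [7, 14]. The treatment of negative bets is akin to the constraint reduction of [6]. To avoid a logarithmic factor we chain subsampled runs of Littlestone's algorithm, an idea from [1]. The new step is to pay for the queries out of the winnings.

**Proof of Theorem 2.1:** Let $s=2^m$ be the power of two with $(\eta/d)^{1/3}<s\le2(\eta/d)^{1/3}$. Then $s\ge2$. Put $L=s^2$ and $\lambda_i=2^{i-1}/s\le1/2$ for $0\le i\le m$.

The learner works in epochs. An epoch starts with a class $V$ known to contain $f$, initially $F$, and has the default hypothesis $h=h_V$. For a trial in the epoch, let
$$g_t=\begin{cases}+1&\text{if }y_t\ne h(x_t),\\-1&\text{otherwise,}\end{cases}\qquad \varphi_t=\mathbf 1[f(x_t)\ne h(x_t)].$$
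If the learner contradicts $h(x_t)$ with probability $a_t$, then
$$\Pr[\text{mistake}]=\mathbf 1[g_t=1]-a_tg_t,\qquad \mathbf 1[\text{noisy}]=\mathbf 1[g_t=1]-\varphi_tg_t.\tag{2}$$

*The copies.* Some trials will be *recorded*, and the others leave the learner's state unchanged. Number the recorded trials of the epoch $1,\dots,n$. The epoch starts with one copy, in state $V$ and of weight 1. After each recorded trial every copy splits in two. One child receives $x_t$ as a counterexample and a $1/L$ share of the weight. The other is unchanged and receives the rest.

The copies are thus indexed by sets $A\subseteq\{1,\dots,n\}$, with weights
$$\pi(A)=L^{-|A|}(1-1/L)^{n-|A|}.$$
Let $e_t^A=1$ if copy $A$ contradicted $h(x_t)$ in recorded trial $t$, and $e^A_t=0$ otherwise. This depends on $A$ only through $A\cap\{1,\dots,t-1\}$.

*The bets.* Define
$$W_0=\prod_{t=1}^n(1-\lambda_0g_t),\qquad W_i=\sum_{A,B}\pi(A)\pi(B)\prod_{t=1}^n\bigl(1+\lambda_i(e^A_t-e^B_t)g_t\bigr)\quad(1\le i\le m),$$
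and let the *wealth* be $W=\sum_{i=0}^m2^{-i-1}W_i$. All these quantities are positive, and initially $W<1$.

If the next trial is recorded, $W$ changes by $b_tg_t$, where $b_t$ is determined by $x_t$ and the past, and $|b_t|\le W/2$. The learner acts as follows.

- It contradicts $h(x_t)$ with probability $a_t=\max\{b_t,0\}$.
- It records the trial unless $b_t<0$ and $g_t=-1$.
- It ends the epoch once $W\ge2$ or the epoch has contained $L$ trials with $g_t=1$.

Hence $a_t<1$ and $W<3$ throughout. Recorded trials have $a_tg_t\ge b_tg_t$, and unrecorded trials are never mistakes.

*The queries.* Let $V'$ be the set of concepts in $V$ that agree with $f$ on the recorded points, and let $j=\dim V-\dim V'$. At the end of the epoch the learner takes a fresh copy in state $V$ and asks whether its hypothesis differs from $f$ on some recorded point. If so, the learner finds such a point by binary search, passes it to the copy, and asks again. After a negative answer it knows $V'$, and starts the next epoch with this class.

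The copy's state always contains $V'$, so by (1) there are at most $j$ searches. We define $V'$ and $j$ in the same way for an unfinished last epoch. The values of $j$ over all epochs sum to at most $d$.

*The length of an epoch.* We use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Since $W_0<6$ and at most $L$ trials have $g_t=1$,
$$\lambda_0(n-2L)-\lambda_0^2n\le\ln6.$$
As $\lambda_0\le1/4$ and $(\ln 6)/\lambda_0\le4s\le2L$, we get $n\le6L$. The epoch therefore uses at most
$$1+j(1+\lceil\log_26L\rceil)\le1+3js$$
queries.

*The lead of the target.* The central claim is that
$$G:=\sum_{t=1}^n\varphi_tg_t\le109\,js.\tag{3}$$
If $j=0$, then (1) gives $\varphi_t=0$ for all recorded $t$. So assume $j\ge1$.

Put $A_0=\emptyset$. For $1\le i\le m$, independently generate a random set $A_i$ as follows. Run a copy from state $V$ through the recorded trials. Whenever its prediction differs from $f(x_t)$, with probability $p_i=4^i/L$ pass $x_t$ to it and put $t$ in $A_i$. Its state always contains $V'$, so $|A_i|\le j$.

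Let $\Delta_i=|\{t:e^{A_i}_t\ne\varphi_t\}|$. For $i\ge1$ we have $p_i\,\mathbb E\Delta_i=\mathbb E|A_i|\le j$. Also $\Delta_0\le6L$. Thus
$$\mathbb E\Delta_i\le6jL\,4^{-i}\quad(0\le i\le m),$$
and $\Delta_m\le j$ because $p_m=1$.

For $i\geq 1$ we have $\Pr[A_i=A]\le p_i^{|A|}$. Since $(1-1/L)^{6L}\ge e^{-7}$, it follows that
$$\pi(A)\ge e^{-7}4^{-ij}\Pr[A_i=A]\quad(0\le i\le m).$$

Fix $i\ge1$ and put $u_t=e_t^{A_i}-e_t^{A_{i-1}}$. The last bound and Jensen's inequality give
$$\ln W_i\ \ge\ -14-2ij\ln4+\lambda_i\,\mathbb E\sum_tu_tg_t-\lambda_i^2\,\mathbb E\sum_tu_t^2.$$
Here $W_i<6\cdot2^i$. Moreover $\sum_tu_t^2\le\Delta_i+\Delta_{i-1}$, so $\lambda_i^2\,\mathbb E\sum_tu_t^2\le7.5j$. Therefore
$$\mathbb E\sum_t\bigl(e_t^{A_i}-e_t^{A_{i-1}}\bigr)g_t\le\frac{27ij}{\lambda_i}=54\,js\cdot i2^{-i}.$$
Sum this over $i$. Since $e^{A_0}_t=0$, the left sides add up to $\mathbb E\sum_te_t^{A_m}g_t\ge G-j$. The right sides add up to at most $108js$. This proves (3).

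*The total cost.* Suppose an epoch has $\nu$ noisy recorded trials. By (2), it has exactly $\nu+G$ trials with $g_t=1$. If $W$ is its final wealth, then $\sum a_tg_t\ge W-1$. Its expected cost is therefore at most
$$\nu+G-(W-1)+1+3js\ \le\ \nu+112js+(2-W).$$
The last term is nonpositive if the epoch ended with $W\ge2$, and it is always at most 2. By (3), at most $(\eta+109ds)/L$ epochs contain $L$ trials with $g_t=1$. At most one epoch is unfinished. The total expected cost is thus at most
$$\eta+112ds+\frac{2(\eta+109ds)}{s^2}+2\ \le\ \eta+340\,d^{2/3}\eta^{1/3}.\qquad\square$$

The last display shows where the exponent comes from. The learner lets the target get ahead of its hypothesis by about $s$, and this happens at most $d$ times. With about $s$ noisy labels the environment can imitate such a lead, so one might expect to pay for $\eta/s$ false alarms. Balancing these costs would give $\sqrt{d\eta}$. But false alarms pay for themselves. What remains is the slow loss of the bettors on data without a trend, about one unit per $s^2$ noisy labels. We therefore balance $ds$ against $\eta/s^2$.

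## 3 Lower bounds for randomized and deterministic learners

Say that a learner *has excess $R$* if its expected cost is at most $\eta+R$ on every input with at most $\eta$ noisy examples. Such a learner must also do well when there is less noise.

**Lemma 3.1** *A learner with excess $R$ has expected cost at most $\nu+R$ on every input with $\nu\le\eta$ noisy examples.*

**Proof:** Append trials on a fixed point with independent fair labels, stopping when there are $\eta$ noisy examples or $M$ trials have been added. Given that an added trial takes place, it is a mistake with probability $1/2$ and noisy with probability $1/2$. So the expected number of added mistakes equals the expected number of added noisy examples, which tends to $\eta-\nu$ as $M\to\infty$. $\square$

We apply the lemma to random inputs. Choose a target, at most $\eta$ points $x_t$, and *biases* $\beta_t\in[0,1]$, independently of the learner's coins. Then choose the labels independently, with $\Pr[y_t=f(x_t)]=(1+\beta_t)/2$. Call a prediction *false* if $\hat y_t\ne f(x_t)$. A false prediction makes the probability of a mistake exceed that of noise by $\beta_t$, and otherwise the two are equal. Hence
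$$\mathbb E[\text{number of queries}]+\mathbb E\sum_t\beta_t\,\mathbf 1[\hat y_t\ne f(x_t)]\le R.\tag{4}$$
We also use a consequence of Pinsker's inequality: $N$ labels of bias $\beta$ are within total variation distance $\beta\sqrt N$ of $N$ fair labels.

Lines over finite fields are known to be hard for one-way communication (see [8]). The next proof uses a form of this fact, which we prove directly.

**Proof of Theorem 2.2:** Fix a learner with excess $R$, and let $n=\lfloor(\eta/k)^{1/3}\rfloor$. Let $q$ be a power of two. All $o(1)$ terms refer to $q\to\infty$. Choose the $k$ target lines independently and uniformly from the $q^2$ lines with coefficients in $\mathbb F_q$.

The sequence has one stage for each copy of the plane. A stage has $n$ blocks, and each block repeats one point $n^2$ times. Each stage independently has one of three equally likely types.

- *Null.* The $n$ points are independent and uniform in $\mathbb F_q^2$, and all labels are fair.
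- *Off.* The stage is like a null stage, except that a uniformly chosen block $I$ has bias $\beta=1/(4n)$.
- *On.* The stage is like an off stage, except that the point of block $I$ is uniform among the $q$ points of $\mathbb F_q^2$ on the target line.

Fix a stage, with target line $\ell$, and a block $i$. Consider the learner's coins, its history before block $i$, and the point of block $i$. We claim that their joint law given "on, $I=i$" is within $o(1)$ of their joint law given "null".

Condition on the coins, the other lines, and all earlier points and labels. These are independent of $\ell$ and have the same law in both cases. The history is now a function of $\ell$, and it partitions the $q^2$ lines into cells. Let $B=\lfloor\frac12\log_2q\rfloor$. By (4), histories with more than $B$ queries have overall probability at most $3R/B=o(1)$. The remaining histories give at most $2^{B+1}$ cells.

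Distinct lines share at most one point. So a uniform point on a uniform line from a cell $C$ has collision probability at most $1/(q|C|)+1/q^2$. By Cauchy–Schwarz, its distance from the uniform distribution is at most $\sqrt{q/|C|}$. Summing over the remaining cells proves the claim, since
$$\sum_C\frac{|C|}{q^2}\sqrt{\frac q{|C|}}\le\sqrt{\frac{2^{B+1}}q}=o(1).$$

Let $u_i$ be the probability of a query in block $i$, given that the stage is null. For $c\in\{0,1\}$, let $H_c$ be the event that block $i$ contains no query and at least half of its predictions are $c$. Then
$$\Pr[H_0\mid\text{null}]+\Pr[H_1\mid\text{null}]\ge1-u_i.$$
These events are determined by the variables in the claim together with the labels of block $i$. Biasing those labels changes probabilities by at most $1/4$. Thus
$$\Pr[H_0\mid\text{on},I=i]+\Pr[H_1\mid\text{off},I=i]\ge\tfrac12-u_i-o(1).$$

In the on case, $H_0$ implies at least $n^2/2$ false predictions, which contribute at least $n/8$ to (4). In the off case $H_1$ does the same, unless the point lies on $\ell$, which has probability $1/q$. Counting also the queries in the null case, the stage contributes at least
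$$\frac13\sum_{i=1}^nu_i+\frac1{3n}\cdot\frac n8\sum_{i=1}^n\Bigl(\frac12-u_i\Bigr)-o(1)\ \ge\ \frac n{48}-o(1).$$
Summing over the stages and letting $q\to\infty$ gives $R\ge kn/48\ge k^{2/3}\eta^{1/3}/96$. $\square$

By [9], randomization without queries cannot beat $\sqrt\eta$. The same holds for queries without randomization.

**Theorem 3.2** *If $F$ is infinite and a deterministic learner with boolean queries has excess $R$, then $R\ge\sqrt{\eta/2}-1$.*

**Proof:** Costs are integers, so we may take $R$ to be an integer. We contradict every prediction, and answer every query so that the set $V$ of concepts consistent with the answers stays infinite. Since the learner is deterministic, the resulting sequence could have been fixed in advance, with any target in $V$. Every trial is a mistake. By Lemma 3.1, during the first $\eta$ trials the number of queries plus the number of non-noisy examples is at most $R$, for every target in the current $V$.

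Play $\lfloor\eta/(2R+1)\rfloor$ blocks of $2R+1$ trials. Each block repeats a point on which $V$ is not constant at the start of the block. Some label occurs at least $R+1$ times in the block. If the block contained no query, some target in $V$ would agree with that label, which is impossible. So every block contains a query, and $\lfloor\eta/(2R+1)\rfloor\le R$. This gives $\eta<2(R+1)^2$. $\square$

## 4 Randomized learning with noise and membership queries

The learner of Section 2 asks about many points at once. We now determine what is lost if each query concerns a single point.

**Theorem 4.1** *If $\dim F=d$ and $\eta\ge d\ge1$, then*
$$\mathrm{exc}_M(F,\eta)\le15\,d^{2/3}\bigl(\eta\ln(e\eta/d)\bigr)^{1/3}.$$
*There is an absolute constant $c>0$ such that, for all $\eta\ge k\ge1$,*
$$\mathrm{exc}_M(\mathrm{LINES}_k,\eta)\ge c\,k^{2/3}\bigl(\eta\ln(e\eta/k)\bigr)^{1/3}.$$

The algorithm only ever asks whether the last example was noisy, which is the question used in [2, Section 3]. It asks at random times, as in label-efficient prediction [4]. The lower bound allows membership queries anywhere in the domain.

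**Proof of the upper bound:** Put $\Lambda=\ln(e\eta/d)$ and $\Gamma=(d^2\eta\Lambda)^{1/3}$, and let
$$p=\Gamma/\eta\le1,\qquad\lambda=d\Lambda/(3\Gamma)\le1/2,\qquad\alpha=d/(2\eta)\le 1/2.$$

The learner keeps a *default copy*, initially in state $F$. We define $g_t$ and $\varphi_t$ relative to its current hypothesis $h$. After a trial with $g_t=1$, the learner queries $f(x_t)$ with probability $p$. If it finds that $f(x_t)\ne h(x_t)$, it passes $x_t$ to the default copy. Let $D_\pm$ count the trials with $\varphi_t=1$ and $g_t=\pm1$. By (1), $p\,\mathbb ED_+\le d$. The expected number of queries is at most $p(\eta+\mathbb ED_+)\le p\eta+d$.

The learner also keeps a weighted pool. Initially it contains a predictor that always follows $h$ and one copy in state $F$, each of weight $1/2$. The learner contradicts $h(x_t)$ with probability $a_t$, the fraction of the weight that does so. It then multiplies the weights of those members by $1+\lambda g_t$. Finally, each copy in the pool that mispredicted $y_t$ splits. A child with share $\alpha$ receives $x_t$ as a counterexample, and a child with share $1-\alpha$ is unchanged.

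Each trial multiplies the total weight by $1+\lambda a_tg_t$. So the final weight $w$ of any member satisfies
$$\sum_ta_tg_t\ge(\ln w)/\lambda.$$

If $D_->D_+$, the predictor that follows $h$ gives $\sum_t(\varphi_t-a_t)g_t\le(\ln2)/\lambda$.

If $D_-\le D_+$, follow the copy that accepts a counterexample exactly when the example is not noisy. It accepts at most $d$ and declines at most $\eta$. Apart from the splitting, its weight is multiplied in each trial by at least $1+\lambda\varphi_tg_t$, except when it accepts a counterexample, when the factor is at least half of this. Therefore
$$\begin{aligned}\ln w&\ge\ln\Bigl(\tfrac12(\alpha/2)^d(1-\alpha)^\eta(1+\lambda)^{D_+}(1-\lambda)^{D_-}\Bigr)\\&\ge-4d\Lambda+\lambda(D_+-D_-)-2\lambda^2D_+.\end{aligned}$$

In both cases $\sum_t(\varphi_t-a_t)g_t\le4d\Lambda/\lambda+2\lambda D_+$. By (2), the excess is at most
$$4d\Lambda/\lambda+2\lambda d/p+p\eta+d\le15\Gamma.\qquad\square$$

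**Proof of the lower bound:** By Theorem 2.2 we may assume that $\eta/k$ exceeds a large absolute constant. Let $q$ be the largest power of two with $q^2r\le\eta/k$, where $r=\lceil q/\ln q\rceil$. Then $q^3=\Theta((\eta/k)\ln(\eta/k))$.

Choose the target lines independently and uniformly over $\mathbb F_q$. In each plane, present every point of $\mathbb F_q^2$ exactly $r$ times, with bias $\beta=1/(10r)$. It suffices to show that the queries and false predictions in each plane contribute at least $q/80$ to (4).

Fix a plane, with target line $\ell$ and labels $Y$. Condition on the learner's coins and on the lines and labels of the other planes. We identify lines with their points in $\mathbb F_q^2$.

We first show that every set $S(Y)\subseteq\mathbb F_q^2$ of at most $q/10+1$ points satisfies
$$\Pr[S(Y)\cap\ell\ne\emptyset]\le1/2.\tag{5}$$
Let $\mathbb E_0$ refer to labels that are all biased toward 0. Let $\rho_x$ be the likelihood ratio of the labels at $x$, for bias toward 1 against bias toward 0. Under $\mathbb E_0$ these ratios are independent with mean 1. They satisfy $\rho_x\le\bigl(\frac{1+\beta}{1-\beta}\bigr)^r\le2$ and, for large $q$,
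$$\mathbb E_0\rho_x^4=\left(\frac{(1+\beta)^7+(1-\beta)^7}{2(1-\beta^2)^3}\right)^r\le e^{25\beta^2r}.$$

Let $Z_x$ be the average of $\prod_{z\in\ell'\setminus\{x\}}\rho_z$ over the $q$ lines $\ell'$ through $x$. These $q$ products are independent, have mean 1, and have fourth moments at most $e^{25\beta^2rq}\le q^{1/4}$. Hence $\mathbb E_0(Z_x-1)^4\le6q^{-7/4}$. Using $Z_x\le2+(Z_x-1)^4$, we get
$$\Pr[S\cap\ell\ne\emptyset]\le\frac1q\,\mathbb E_0\sum_{x\in S}\rho_xZ_x\le\frac2q\Bigl(2\bigl(\tfrac q{10}+1\bigr)+6q^{1/4}\Bigr),$$
which proves (5) for large $q$.

Now run the learner on $Y$, answering 0 to all queries in this plane, and stop it if it attempts more than $q/10$ of them. Put the queried points into $S(Y)$. A queried point outside $\mathbb F_q^2$ lies on at most one of our $q^2$ lines. We replace it by a point of $\mathbb F_q^2$ on that line, or drop it if there is no such line. If the run finishes, let $P$ be the set of points at which most predictions were 1. Choose a line nearest to $P$ in Hamming distance, and add one of its points to $S(Y)$.

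Suppose the true run has at most $q/10$ queries and fewer than $qr/4$ false predictions in this plane. If some query in the plane is answered 1, the first such query shows that $S(Y)$ meets $\ell$. Otherwise the two runs coincide, and $P$ is at distance less than $q/2$ from $\ell$. Distinct lines are at distance at least $2q-2$, so the nearest line is $\ell$, and again $S(Y)$ meets $\ell$.

By (5), with probability at least $1/2$ there are more than $q/10$ queries or at least $qr/4$ false predictions. Either event contributes at least $q/40$ to (4). $\square$

## 5 The three possible growth rates

Some infinite classes have much smaller excess than lines. For singletons, the learner can ask for a random hash of the target point and then recognize noisy examples on its own. The following definition describes when something of this kind is possible. Its answer "?" is in the spirit of the self-aware learners of Li, Littman and Walsh [10].

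**Definition 5.1** *A* checker *for $F$, with finite parameters $n\ge1$ and $b$, is a randomized procedure with two phases. In the first, it receives a list of fewer than $n$ points and asks at most $b$ boolean queries in expectation. In the second, it receives a point $x$ and outputs $0$, $1$ or "?" without further queries. For every target $f$ we require the following.*

*(a) For every list and every $x$, it outputs $1-f(x)$ with probability at most $1/10$.*

*(b) For all $x_1,\dots,x_n$ there is an $i$ such that, on the list $x_1,\dots,x_{i-1}$ and the point $x_i$, it outputs "?" with probability at most $1/10$.*

The definition involves neither labels nor noise.

**Theorem 5.2** *Let $\dim F<\infty$. As $\eta\to\infty$, with constants depending on $F$,*
$$\mathrm{exc}_B(F,\eta)=\begin{cases}O(1)&\text{if $F$ is finite,}\\ \Theta(\log\eta)&\text{if $F$ is infinite and has a checker,}\\ \Theta(\eta^{1/3})&\text{if $F$ has no checker.}\end{cases}$$

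Without queries there is no such distinction: every class with $1\le\dim F<\infty$ has excess $\Theta(\sqrt\eta)$ [9].

A public-coin one-way protocol that computes $f(x)$ with error at most $1/10$ from a bounded message about $f$ is a checker with $n=1$. Feldman and Xiao [8] showed that the cost of such protocols characterizes the sample complexity of learning with pure differential privacy. Infinite classes with such a protocol, including singletons, fall in the second case. By Theorem 2.2, lines fall in the third.

A finite class can be identified with $\lceil\log_2|F|\rceil$ queries, which gives both the first case and a checker. The rest of the theorem follows from Theorem 2.1 and the next three lemmas. The first two together show that an excess below a small multiple of $\eta^{1/3}$, for a single value of $\eta$, forces logarithmic excess for all large $\eta$.

**Lemma 5.3** *If $\mathrm{exc}_B(F,\eta)<\lfloor\eta^{1/3}\rfloor/400$ for some $\eta\ge1$, then $F$ has a checker.*

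**Proof:** Let $n=\lfloor\eta^{1/3}\rfloor$, and take a learner with excess $R=n/400$. In the first phase, the checker presents each point of its list $n^2$ times to this learner, with fair labels, and relays its queries. By (4) their expected number is at most $R$. In the second phase it continues with a block of $n^2$ fairly labelled copies of $x$. If the learner attempts a query, the checker outputs "?". Otherwise it outputs the prediction from a uniformly chosen trial of the block.

Let $w$ be the probability of the output $1-f(x)$. Giving the last block bias $\beta=1/(20n)$ changes this probability by at most $1/20$. Then (4) gives $\beta n^2(w-1/20)\le n/400$, so $w\le1/10$. This is (a).

For (b), run the learner on fairly labelled blocks for $x_1,\dots,x_n$. The $i$th probability of "?" equals the probability of a query in block $i$. By (4), these $n$ probabilities sum to at most $n/400$. $\square$

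**Lemma 5.4** *If $\dim F=d<\infty$ and $F$ has a checker, then $\mathrm{exc}_B(F,\eta)=O(\log\eta)$.*

**Proof:** We may assume $\eta\ge d\ge1$. Put $N=\eta+d$ and $r=\lceil50\ln(6nN^2)\rceil$.

The learner predicts with a single copy, initially in state $F$. After a mistake on $x$, it calls a subroutine for the value $f(x)$. It passes $x$ to the copy if the returned value differs from the prediction. If all returned values are correct, there are at most $N$ mistakes, and their points $z_1,z_2,\dots$ are determined by the input alone.

The subroutine keeps a list $\sigma$, initially empty, and a *batch* of $r$ independent executions of the checker's first phase on $\sigma$. Given $x$, it runs the second phase from each of the $r$ saved states. If more than half output the same bit, it returns that bit. Otherwise it asks for $f(x)$ and returns the answer, appends $x$ to $\sigma$, and creates a fresh batch. If $\sigma$ reaches length $n$ or the number of mistakes exceeds $N$, the learner abandons this procedure and starts the algorithm of Theorem 2.1.

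Draw the second-phase coins for every index $t\le N$ when a batch is created. Call the batch *bad* if, for some $z_t$, the frequency of one of the three outputs differs from its probability by more than $1/10$. By Hoeffding's inequality, a fresh batch is bad with conditional probability at most $6Ne^{-r/50}\le1/(nN)$. At most $n$ batches are created, so with probability at least $1-1/N$ none is bad.

Suppose none is bad. By (a) and induction on the calls, every returned value is correct. A point is appended only if the correct output has probability at most $6/10$, and hence "?" has probability at least $3/10$. By (b), $\sigma$ never reaches length $n$. So the procedure is not abandoned.

After abandonment the remaining expected cost is $O(N)$. The total expected cost is therefore at most
$$N+n(1+rb)+O(N)/N=\eta+O(\log\eta).\qquad\square$$

**Lemma 5.5** *If $F$ is infinite, then $\mathrm{exc}_B(F,\eta)=\Omega(\log\eta)$.*

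**Proof:** Let $n=\lfloor\eta^{1/4}\rfloor$, and take a learner with excess $R$. We may assume $R\le n/32$. Choose $n$ concepts and a list of $n$ points on which their restrictions are distinct. Such a list exists because each new point can be chosen to split a group of concepts not yet distinguished. Choose the target uniformly among these concepts, and present each point $n^3$ times.

Say that the learner *succeeds* if, in every block, more than half of its predictions equal the target's value. With bias $\beta=1/(4n^2)$ throughout, failure contributes at least $n/8$ to (4). So the learner succeeds with probability at least $3/4$.

With fair labels it therefore succeeds with probability at least $1/2$. By (4) and Markov's inequality, with probability at least $1/4$ it succeeds and asks at most $4R$ queries. Fair labels are independent of the target. For fixed labels and coins, the answers determine the predictions, so at most $2^{4R+1}$ targets give such a run. Hence $n/4\le2^{4R+1}$, and $R\ge(\log_2n-3)/4$. $\square$
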